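\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Counting the spurious local minimizers in the quadrics intersection problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two quadrics $\{f_1=0\}$ and $\{f_2=0\}$ in $\R^n$ meet exactly when $f_1^2+f_2^2$ attains the value zero. We ask: {\it in how many places can a local search on this function get stuck?} The answer is two. In every dimension, and with no assumption on the data, the local non-global minimizers form at most two convex sets. For any fixed number $k\ge3$ of quadrics, the largest number of strict local non-global minimizers is instead $\Theta(n^{k-1})$.

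\medskip\noindent{\bf Keywords} Intersection of quadrics, Local non-global minimizer, Nonlinear least squares, Generalized trust region subproblem, QCQP.
\end{abstract}

\section{Introduction}

P\'olik and Terlaky \cite[2007]{PT} asked for a way to tell whether two quadrics have a common point. Nguyen, Sheu and Xia \cite[2020]{NSX} answered by means of the quartic problem
\[
{\rm (Po4)}\qquad \inf_{x\in\R^n}\ (f_1(x))^2+(f_2(x))^2,
\]
where $f_i(x)=x^TA_ix+2a_i^Tx+c_i$ with $A_i$ symmetric. They computed its value and showed how to decide whether a zero value is attained. Convex quadratic functions of $(f_1,f_2)$ are treated in \cite[2020]{NSX2}, and Wang, Sheu and Nguyen \cite[2026]{WSN} have since classified the disjoint pairs.

These results concern the global minimum. The simplest way to look for a common point, however, is to apply a descent method to (Po4). Such a method may stop at a {\it spurious minimizer}, that is, a local minimizer which is not global. This can happen even when the quadrics meet.

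\begin{example}\label{ex1}
Let $f_1=x_1^2-2x_2^2+9x_2-13$ and $f_2=x_1x_2$. The two conics meet at $(\pm\sqrt{13},0)$. At $(\pm1,2)$ we have $(f_1,f_2)=(-2,\pm2)$, the gradient of $f_1^2+f_2^2$ vanishes, and its Hessian is
\[
2\begin{pmatrix}4&\pm6\\ \pm6&10\end{pmatrix}\succ0 .
\]
So there are two strict spurious minimizers. Subtracting $x_3^2+\dots+x_n^2$ from $f_1$ gives such an example for every $n\ge2$.
\end{example}

This leads to a question which we have not found in the literature: {\it how many spurious minimizers can (Po4) have?} The degree count of Section 4 allows $2n+1$ nondegenerate stationary points off the intersection, so one might expect the answer to grow with $n$. We also ask the question for $k$ quadrics. Let $N_k(n)$ be the largest number of strict spurious minimizers of $f_1^2+\dots+f_k^2$ over all quadratic functions $f_1,\dots,f_k$ on $\R^n$.

The closest earlier results known to us are the following. Our proofs do not depend on them.
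\begin{itemize}
\item Problems with one convex quadric. Mart\'inez \cite[1994]{Mar} proved that a quadratic function on a ball or a sphere has at most one spurious minimizer. Xia, Sheu, Fang and Xing \cite[2017]{XSFX} obtained the same bound for the double well potential. The reduction to a secular function of one variable, which we use below, comes from this line of work.
\item Problems with one arbitrary quadratic constraint:
\[
{\rm (QP1QC)}\ \inf\{f_1: f_2\le0\},\qquad {\rm (QP1EQC)}\ \inf\{f_1: f_2=0\}.
\]
Their spurious minimizers were studied by Taati and Salahi \cite[2020]{TS}. Wang, Song and Xia \cite[2021]{WSX} found the sharp bound two for $n=2$. Ai, Zhang and Yuan \cite[2024]{AZY} proved that bound for all $n$ under a joint definiteness assumption on $A_1,A_2$.
\item Systems of few quadrics. By Grigoriev and Pasechnik \cite[2005]{GP}, each level set of $f_1^2+\dots+f_k^2$ has $n^{O(k)}$ components. Degtyarev, Itenberg and Kharlamov \cite[2012]{DIK} showed that the largest number of components of a smooth intersection of three real quadrics has order $n^2$.
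\end{itemize}

Our answer has three parts.
\begin{itemize}
\item The spurious minimizers of (Po4) form at most two convex sets, on each of which $(f_1,f_2)$ is constant (Theorem \ref{main}). Hence $N_2(n)=2$ for all $n\ge2$. No definiteness, Slater or genericity condition is needed.
\item The bound of two strict spurious minimizers passes to (QP1QC) and (QP1EQC), with no definiteness assumption, and to every convex quadratic function of $(f_1,f_2)$ (Corollary \ref{cor}).
\item For each fixed $k\ge3$, $N_k(n)=\Theta(n^{k-1})$ (Theorem \ref{many}). So the degree count gives the true order of growth for every $k\ge3$, although it does not for $k=2$.
\end{itemize}

\noindent{\bf Notations}

We write $f=(f_1,\dots,f_k)^T$ and $\varphi=\|f\|^2$, and call $f(x)$ the {\it residual} of $x$. The Jacobian of $f$ is $J(x)$. The null space of a matrix $A$ is $\mathcal N(A)$, and $T(x)=\mathcal N(J(x))$. For $y\in\R^k$, put $A(y)=\sum y_iA_i$, $a(y)=\sum y_ia_i$ and $c(y)=\sum y_ic_i$. Finally,
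\[
\Lambda=\{d\in\R^n: A_id=0,\ a_i^Td=0\ \text{ for all } i\}
\]
is the space of directions along which $f$ is invariant. A vector $d$ lies in $\Lambda$ as soon as all $A_id$ vanish and $J(x)d=0$ for one $x$.

\section{Preliminary results}

We have
\[
\tfrac12\nabla\varphi(x)=J(x)^Tf(x),\qquad H(x):=\tfrac12\nabla^2\varphi(x)=J(x)^TJ(x)+2A(f(x)).
\]
Let $p$ be a stationary point of $\varphi$ with residual $y$. Then $p$ is also a stationary point of the quadratic function $y^Tf$. Hence, for all $x$,
\begin{align}
y^Tf(x)&=\|y\|^2+(x-p)^TA(y)(x-p),\label{e1}\\
\varphi(x)&=\varphi(p)+2(x-p)^TA(y)(x-p)+\|f(x)-y\|^2.\label{e2}
\end{align}
By \eqref{e2}, $p$ is a global minimizer if $A(y)\succeq0$, and the only one if $A(y)\succ0$. For $k=1$ and $y\neq0$ we have $J(p)=0$ and $H(p)=2A(y)$, so $N_1(n)=0$.

\begin{definition}
A closed ball $B$ is a {\it trap} for a polynomial $\psi$ if
\[
\inf_{\R^n}\psi<\min_B\psi<\min_{\partial B}\psi .
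\]
\end{definition}

A trap contains a spurious minimizer in its interior. Every small ball centered at a strict spurious minimizer is a trap. A trap remains one after a small change of the coefficients of $\psi$.

\begin{lemma}\label{generic}
For almost every $M\in\R^{k\times n}$, all stationary points of $\|f(x)+Mx\|^2$ with nonzero residual have a nonsingular Hessian.
\end{lemma}

\begin{proof}
Consider $(x,M)\mapsto (J(x)+M)^Ty$ on the open set where $y=f(x)+Mx\ne0$. At a zero of this map, its derivative in the direction $\delta M=yw^T$ is $\|y\|^2w$. So $0$ is a regular value. By the parametric transversality theorem \cite[Chapter 2]{GuP}, for almost every fixed $M$ it is a regular value of the map in $x$ alone.
\end{proof}

The following form of B\'ezout's theorem is needed only in Section 4.

\begin{theorem}{\rm\cite{MS}}\label{bezout}
Consider $n+m$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^m$, the $i$-th having degree at most $d_i$ in $x$ and at most $e_i$ in $\lambda$. The number of isolated solutions is at most the coefficient of $s^nt^m$ in $\prod_i(d_is+e_it)$.
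\end{theorem}

From here to the end of Section 3, $k=2$.

\begin{lemma}\label{local}
Let $p$ be a local minimizer of $\varphi$ with residual $y\ne0$.
\begin{itemize}
\item[\rm(a)] $T(p)$ has codimension at most one. For $d\in T(p)$ we have $d^TA(y)d\ge0$, with equality only if $A(y)d=0$.
\item[\rm(b)] If $p$ is spurious, then $A(y)$ has exactly one negative eigenvalue, and $f$ is constant on $p+\mathcal N(A(y))$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $J(p)^Ty=0$, the rank of $J(p)$ is at most one. For $d\in T(p)$ we have $H(p)d=2A(y)d$. The claim follows from $H(p)\succeq0$.

(b) By \eqref{e2} there is a negative eigenvalue, and by (a) there is only one. Rotating $(f_1,f_2)$ does not change $\varphi$, so assume $y=(r,0)^T$ with $r>0$. Then
\[
f_1(p+d)=r+d^TA_1d,\qquad f_2(p+d)=g^Td+d^TA_2d,\qquad g=\nabla f_2(p).
\]
Choose $e$ with $e^TA_1e<0$. By (a), $g^Te\ne0$. Let $d\in\mathcal N(A_1)$. The implicit function theorem gives a smooth $\tau(s)$ with $\tau(0)=0$ and $f_2(p+sd+\tau(s)e)=0$. At these points $f_1=r+\tau(s)^2e^TA_1e$. Local minimality forces $\tau(s)=0$ for small $s$. Thus $f(p+sd)=y$ for small $s$, and hence for all $s$.
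\end{proof}

\begin{lemma}\label{pair}
Let $p,p'$ be stationary points with distinct nonzero residuals $y,y'$. Then $y,y'$ are linearly independent, and
\[
T(p)=\{d:\ d^TA(y')(p-p')=0\}.
\]
\end{lemma}

\begin{proof}
Suppose $y'=\mu y$. Then $p$ and $p'$ are both stationary points of the quadratic function $y^Tf$, which therefore takes the same value at both. This gives $\mu=1$, a contradiction. At $p$, the gradient of $y^Tf$ is $0$, and by \eqref{e1} the gradient of $y'^Tf$ is $2A(y')(p-p')$. Since $y,y'$ form a basis of $\R^2$, the formula follows.
\end{proof}

We now introduce the secular function. Put $u=u(\theta)=(\cos\theta,\sin\theta)^T$, and suppose that $D(u)=\det A(u)$ is not identically zero. Where $D(u)\ne0$, the function $u^Tf$ has the unique stationary point $x(\theta)=-A(u)^{-1}a(u)$, with value
\[
h(\theta)=u^Tf(x(\theta))=c(u)-a(u)^TA(u)^{-1}a(u).
\]
This is a form of degree $n+1$ in $u$ divided by $D(u)$, and $h(\theta+\pi)=-h(\theta)$. Consequently {\it $h$ takes each nonzero value only finitely often on the circle}. Otherwise it would equal that value identically, which is incompatible with the change of sign.

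Let $g=J(x(\theta))^Tu'$, where $u'=du/d\theta$. Differentiating $J(x(\theta))^Tu=0$ gives $2A(u)x'+g=0$. Hence
\[
h'=u'^Tf(x(\theta)),\qquad h''=-h-\tfrac12g^TA(u)^{-1}g .
\]
So the stationary points of $\varphi$ at which $A(f(x))$ is nonsingular are the points $x(\theta)$ with $h'(\theta)=0$ and $h(\theta)>0$. At such a point the residual is $hu$ and $H=gg^T+2hA(u)$. Therefore
\begin{equation}\label{det}
\det H=(2h)^nD(u)\Big(1+\frac{g^TA(u)^{-1}g}{2h}\Big)=-2^nh^{n-1}D(u)\,h''.
\end{equation}

\begin{lemma}\label{strict}
Assume $\Lambda=\{0\}$. Let $p,p'$ be spurious minimizers with residuals $y\ne y'$. Then $A(y)$ is nonsingular and $p$ is a strict local minimizer.
\end{lemma}

\begin{proof}
Both residuals are nonzero, since the minimizers are not global. Let $A(y)d=0$. By Lemma \ref{local}(b), $J(p)d=0$ and $d^TA(y')d=0$. By Lemma \ref{pair}, with $p$ and $p'$ exchanged, $d\in T(p')$. Then Lemma \ref{local}(a) gives $A(y')d=0$. Since $y,y'$ are independent, $d\in\Lambda$, so $d=0$.

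Write $y=ru(\theta)$ with $r>0$. If $p$ is not strict, there are $p_j\to p$ with $p_j\ne p$ and $\varphi(p_j)=r^2$. For large $j$ they are local minimizers. Hence $p_j=x(\theta_j)$ with $\theta_j\to\theta$, $\theta_j\ne\theta$ and $h(\theta_j)=r$. We have seen that this is impossible.
\end{proof}

\section{Counting the spurious minimizers of (Po4)}

Three minimizers span at most a plane. We first determine how they can lie in that plane, and then show that the plane controls the whole space.

\subsection{Three local minimizers in a plane}

\begin{proposition}\label{plane}
Let $n=2$, and let $p_1,p_2,p_3$ be strict local minimizers of $\varphi$ with distinct nonzero residuals $y^1,y^2,y^3$. Then, after relabeling,
\begin{equation}\label{between}
A(y^3)\succeq0\quad\text{and}\quad y^3=\alpha y^1+\beta y^2\ \text{ with }\ \alpha,\beta>0 .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to treat a dense set of maps $f$. Indeed, if $f^\nu\to f$, then $\|f^\nu\|^2$ has local minimizers $p_i^\nu\to p_i$. Pass to a subsequence on which \eqref{between} holds with one labeling. By Lemma \ref{pair} the $y^i$ are pairwise independent, so the coefficients $\alpha,\beta$ converge to positive limits.

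We may thus assume that the binary quadratic form $D$ is nondegenerate. If it is indefinite, the pencil has two independent singular members. Their null vectors form a basis in which $A_1,A_2$ are both diagonal. In this basis
\begin{equation}\label{diag}
f(x)=v_1x_1^2+v_2x_2^2+2w_1x_1+2w_2x_2+f(0),\qquad v_j,w_j\in\R^2,
\end{equation}
with $v_1,v_2$ independent. After a generic change of the linear terms, $w_j$ is not parallel to $v_j$. Then $u^Tf$ has no stationary point when $D(u)=0$. By Lemma \ref{generic} we may also assume, whatever the signature of $D$, that all stationary points with nonzero residual have a nonsingular Hessian.

Now $p_i=x(\theta_i)$ with $h'(\theta_i)=0$, $h(\theta_i)>0$ and $H(p_i)\succ0$. We use three facts.
\begin{itemize}
\item[(i)] If $D(u(\theta_i))>0$, then $A(y^i)\succ0$, by Lemma \ref{local}(a).
\item[(ii)] If $D(u(\theta_i))<0$, then $h''(\theta_i)>0$, by \eqref{det}.
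\item[(iii)] $D^2h'$ is a nonzero form of degree five in $u$. So the zeros of $h'$ form at most five antipodal pairs, and $h$ is positive at no more than one point of each pair.
\end{itemize}

\noindent$\bullet$ Case 1: $D$ is definite. Since $A(-u)=-A(u)$, the matrix $A(u)$ cannot be definite on the whole circle, so $D<0$. Then $h$ is smooth, and by (ii) it has three strict local minima with positive values. Cut the circle at a point where $h<0$. The $\theta_i$ divide the resulting interval into four parts. Each part has in its interior a local maximum with positive value. This gives seven zeros of $h'$ with $h>0$, contradicting (iii). So Case 1 does not occur.

\medskip\noindent$\bullet$ Case 2: $D$ is indefinite. Scale and translate $x_1,x_2$ in \eqref{diag} so that $\|v_j\|=1$ and $w_j\perp v_j$. Put $\gamma_j=\|w_j\|^2>0$. After an orthogonal change of $(f_1,f_2)$,
\[
u^Tv_1=\sin\theta,\qquad u^Tv_2=\sin(\omega-\theta),\qquad 0<\omega<\pi .
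\]
Since $(u^Tw_j)^2=\gamma_j(1-(u^Tv_j)^2)$, there is $b\in\R^2$ with
\[
h(\theta)=b^Tu-\frac{\gamma_1}{\sin\theta}-\frac{\gamma_2}{\sin(\omega-\theta)} .
\]
We have $A(u)\succ0$ exactly on $I_0=(0,\omega)$, and $D(u)<0$ exactly on $I_+=(\omega,\pi)$ and $I_-=(\omega-\pi,0)$. By (i), every $\theta_i$ lies in one of these intervals.

The function $h$ tends to $-\infty$ at both ends of $I_0$, so $h'$ has a zero in $I_0$. By (iii), it has at most four zeros with $h>0$ in $I_+\cup I_-$. Also $h\to-\infty$ at the right end of $I_+$ and at the left end of $I_-$. By (ii), each $\theta_i\in I_+$ is therefore followed by its own positive local maximum in $I_+$. Likewise each $\theta_i\in I_-$ is preceded by one in $I_-$. So at most two of the $\theta_i$ lie in $I_+\cup I_-$, and we may assume $\theta_3\in I_0$.

Then $A(y^3)\succ0$ and $p_3$ is the only global minimizer, so $\theta_1,\theta_2\notin I_0$. By \eqref{e1}, $(y^3)^Ty^i>0$ for $i=1,2$. As $|\theta_i-\theta_3|<\pi$, this means
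\[
|\theta_i-\theta_3|<\pi/2,\qquad i=1,2 .
\]
If one of $\theta_1,\theta_2$ lies in $I_+$ and the other in $I_-$, then \eqref{between} follows.

It remains to exclude that both lie in the same interval. By the symmetry $\theta\mapsto\omega-\theta$, suppose that both lie in $I_+$, so that $\omega<\theta_1<\theta_2<\omega+\pi/2$. Consider
\[
\rho:=h+h''=\frac{2}{\sin^3(\theta-\omega)}\left[\gamma_2-\gamma_1\Big(\frac{\sin(\theta-\omega)}{\sin\theta}\Big)^3\right].
\]
On $(\omega,\theta_2]$ the first factor is positive and decreasing. The bracket is decreasing, because $\sin(\theta-\omega)/\sin\theta=\cos\omega-\sin\omega\cot\theta$. It is also positive there, because $\rho(\theta_2)>0$ by (ii). Hence $\rho'\le0$ on $[\theta_1,\theta_2]$. Solving $(h')''+h'=\rho'$ from the point $\theta_2$, where $h'=0$, we obtain
\[
h'(\theta_1)=-h''(\theta_2)\sin(\theta_2-\theta_1)+\int_{\theta_1}^{\theta_2}\sin(s-\theta_1)\,\rho'(s)\,ds<0 .
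\]
This contradicts $h'(\theta_1)=0$.
\end{proof}

\subsection{Passing from the plane to $\R^n$}

\begin{theorem}\label{main}
For any quadratic functions $f_1,f_2$ on $\R^n$, the set $\mathcal S$ of spurious minimizers of {\rm(Po4)} is a union of at most two convex sets, on each of which $f$ is constant. In particular, $N_2(n)=2$ for all $n\ge2$.
\end{theorem}

\begin{proof}
Since $f$ is invariant along $\Lambda$, we may restrict it to $\Lambda^\perp$ and assume $\Lambda=\{0\}$.

We first claim that $f$ takes at most two values on $\mathcal S$. Suppose that $p_1,p_2,p_3\in\mathcal S$ have distinct residuals $y^1,y^2,y^3$. By Lemma \ref{strict}, the $p_i$ are strict and the $A(y^i)$ are nonsingular. A polynomial of degree at most four in one variable has at most two strict local minimizers. So the $p_i$ span an affine plane, whose direction space we call $V$.

Apply Proposition \ref{plane} to the restriction of $f$ to this plane. After relabeling, $y^3=\alpha y^1+\beta y^2$ with $\alpha,\beta>0$, and $A(y^3)$ is positive semidefinite on $V$. Put
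\[
W=\{d\in\R^n:\ d^TA(y^3)v=0\ \text{ for all } v\in V\}.
\]
Since $V$ is spanned by $p_1-p_3$ and $p_2-p_3$, Lemma \ref{pair} gives
\[
W=T(p_1)\cap T(p_2).
\]
By Lemma \ref{local}(a) and nonsingularity, $A(y^1)$ and $A(y^2)$ are positive definite on $W$. Hence so is $A(y^3)=\alpha A(y^1)+\beta A(y^2)$. In particular $V\cap W=\{0\}$. As $\dim W\ge n-2$, we get $\R^n=V\oplus W$. The two summands are orthogonal for $A(y^3)$, so $A(y^3)\succeq0$ on $\R^n$. By \eqref{e2}, $p_3$ is a global minimizer. This contradiction proves the claim.

\medskip\noindent$\bullet$ Case 1: $f$ takes two values on $\mathcal S$. For each such value $y$, Lemma \ref{strict} shows that $A(y)$ is nonsingular. The minimizer must then be $-A(y)^{-1}a(y)$, so $\mathcal S$ consists of two points.

\medskip\noindent$\bullet$ Case 2: $f$ takes one value $y$ on $\mathcal S$. Rotate so that $y=(r,0)^T$ with $r>0$. Fix $p\in\mathcal S$ and put $K=\mathcal N(A_1)$. Every point of $\mathcal S$ is a stationary point of $f_1$, so $\mathcal S\subset p+K$. By Lemma \ref{local}(b), $f=y$ on $p+K$, and all points of $p+K$ are stationary for $\varphi$.

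For $x\in p+K$ let $g(x)=\nabla f_2(x)$, which lies in $K^\perp$. The affine map $g$ is injective on $p+K$, because $g(x)=g(x')$ implies $x-x'\in\Lambda$. By Lemma \ref{local}(b), $K^\perp$ has a basis in which the form $2rA_1$ is ${\rm diag}(-1,1,\dots,1)$. Let $(g_0,\hat g)$ be the coefficients of the linear form $d\mapsto g(x)^Td$ in this basis.

On $K^\perp$, the form $H(x)=g(x)g(x)^T+2rA_1$ has at most one nonpositive eigenvalue, and its determinant is $g_0^2-\|\hat g\|^2-1$. Thus every $x\in\mathcal S$ satisfies
\begin{equation}\label{sheet}
|g_0|\ge\sqrt{1+\|\hat g\|^2}.
\end{equation}
Conversely, suppose that \eqref{sheet} is strict at $x\in p+K$. Then $H$ is positive definite on $K^\perp$ throughout a neighborhood of $x$. Taylor's formula in the directions of $K^\perp$, based at points of $p+K$, shows that $x$ is a local minimizer. As $\varphi(x)=\varphi(p)$, it lies in $\mathcal S$.

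Split $\mathcal S$ into two parts by the sign of $g_0$. The map $g$ is injective and the right side of \eqref{sheet} is strictly convex in $\hat g$. So \eqref{sheet} is strict on the open segment between any two distinct points of one part. Both parts are therefore convex.

\medskip
A convex set on which $\varphi$ is constant contains at most one strict local minimizer. Hence $N_2(n)\le2$, and Example \ref{ex1} gives equality for $n\ge2$.
\end{proof}

The two convex sets need not be points, or even closed, when $\Lambda=\{0\}$.

\begin{example}
Let $f_1=1-x_1^2$ and $f_2=x_1x_2$. Then $\varphi=1+x_1^2(x_1^2+x_2^2-2)$, which vanishes at $(\pm1,0)$. The other stationary points are those with $x_1=0$. So $\mathcal S$ consists of the two open half-lines $x_1=0$, $\pm x_2>\sqrt2$.
\end{example}

\begin{corollary}\label{cor}
Let $f_1,f_2$ be arbitrary quadratic functions on $\R^n$. Each of the following problems has at most two strict local non-global minimizers:
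\begin{itemize}
\item[\rm(a)] $\inf F(f_1(x),f_2(x))$, where $F$ is a convex quadratic function on $\R^2$;
\item[\rm(b)] {\rm(QP1EQC)};
\item[\rm(c)] {\rm(QP1QC)}.
\end{itemize}
\end{corollary}

\begin{proof}
A sum of two squares of quadratic functions has at most two disjoint traps. Indeed, given three, take a minimizer over each. By Theorem \ref{main}, the function is constant on the segment joining two of them. But this segment crosses the boundary of a trap, where the function is larger.

(a) Three strict spurious minimizers give three disjoint traps for $F(f)$. They remain traps for $F(f)+\varepsilon\|f\|^2$ when $\varepsilon>0$ is small. Up to an additive constant, this function is a sum of two squares of quadratic functions.

(b) Suppose that $p_1,p_2,p_3$ are such minimizers, and let $z$ be feasible and better than all three. Subtract a constant so that $f_1(z)=0$. Choose disjoint closed balls $B_i$ centered at $p_i$ such that $f_1>0$ on $B_i$ and $p_i$ is the only minimizer of $f_1$ on $B_i\cap\{f_2=0\}$. On the compact set $\partial B_i\cap\{f_1\le f_1(p_i)\}$, the function $f_2$ has no zero. So for large $\mu$, all three balls are traps for $f_1^2+\mu f_2^2$, a contradiction.

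(c) A local minimizer with $f_2<0$ is an unconstrained local minimizer of $f_1$, and so is global. Hence each minimizer $p$ in question has $f_2(p)=0$. Then $(p,0)$ is a strict local non-global minimizer under the constraint $f_2(x)+s^2=0$, and (b) applies.
\end{proof}

Convexity of $F$ alone is not enough in (a).

\begin{example}
Let $\psi$ be any coercive polynomial on $\R$, and choose $C$ with $\psi''\ge-2C$. Then $F(y)=\psi(y_1)+Cy_1^2-Cy_2$ is convex, while $F(x,x^2)=\psi(x)$ can have any number of spurious minimizers.
\end{example}

\section{Counting the spurious minimizers for three or more quadrics}

The lower bound comes from quadrics with many isolated common points. Its source is the following identity. Let $\Omega$ be skew-symmetric, $\|z\|=1$ and $\sigma=\langle b,z\rangle$. Then $\langle\Omega z+b,z\rangle=\sigma$, so
\begin{equation}\label{skew}
\|\Omega z+b\|^2-\langle b,z\rangle^2=\|\Omega z+b-\sigma z\|^2 .
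\end{equation}
On the sphere, one quadratic equation thus imposes the whole system $(\sigma I-\Omega)z=b$.

\begin{lemma}\label{points}
Let $k\ge3$, $d\ge2$ and $n\ge 2d(k^2-3k+3)+2(k-2)$. There are quadratic functions $g_1,\dots,g_k$ on $\R^n$ such that
\begin{itemize}
\item[\rm(a)] $g_k\ge0$ on $\{g_1=\dots=g_{k-1}=0\}$;
\item[\rm(b)] $\{g_1=\dots=g_k=0\}$ has at least $2d(d-1)^{k-2}$ isolated points.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume equality in the condition on $n$, since the squares of any further variables can be added to $g_k$. Put $m=k-2$. We regard complex spaces as real Euclidean spaces. The variables are
\[
z=(z_{lj})_{0\le l\le m,\ 1\le j\le d}\in\mathbb C^{(m+1)d},\qquad w_1,\dots,w_m\in\mathbb C^{md},\qquad s,t\in\R^m .
\]
Their real dimension is $2d(m^2+m+1)+2m=n$. Let $z^{(l)}$ be $z$ with its $l$-th block deleted, and set $t_0=0$. Define a skew-symmetric operator $\Omega(t)$ and a vector $b$ by
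\[
(\Omega(t)z)_{lj}={\rm i}\,(t_l-j)z_{lj},\qquad b_{lj}=\beta_l,
\]
where $\beta_1=1/4$ and $\beta_l=1/(16\sqrt{md})$ for $l\ne1$.

Fix $d-1$ distinct numbers in $(1/8,1/4)$. Choose real $\kappa_1,\dots,\kappa_d$, not all zero, such that $\sum_j\kappa_j/(\sigma^2+j^2)$ vanishes when $\sigma$ is any of these numbers. Put
\[
E_0=\sum_j\kappa_j\,{\rm Re}\,z_{0j},\qquad E_l=\sum_j(-1)^j\,{\rm Re}\,z_{lj}\quad(2\le l\le m),
\]
\[
P=\|\Omega(t)z+b\|^2-\langle b,z\rangle^2+\sum_{l\ne1}E_l^2+\sum_{l=1}^m\|w_l-t_lz^{(l)}\|^2 .
\]
The terms of degree two in $t$ add up to $\|t\|^2\|z\|^2$. So
\[
P=\|t\|^2\|z\|^2+\sum_{l=1}^mt_lQ_l(z,w)+Q_0(z,w)
\]
with $Q_0,\dots,Q_m$ of degree at most two. Define
\[
g_1=\|z\|^2-1,\qquad g_{l+1}=s_l-Q_l\quad(1\le l\le m),\qquad g_k=\|t\|^2+t^Ts+Q_0 .
\]
Where $g_1,\dots,g_{k-1}$ vanish we have $g_k=P$, and $P\ge0$ by \eqref{skew}. This proves (a).

We count the common zeros in the open set where $\sigma=\langle b,z\rangle\in(1/8,1/4)$. By \eqref{skew}, such a zero satisfies
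\begin{equation}\label{zs}
z_{lj}=\frac{\beta_l}{\sigma-{\rm i}\,(t_l-j)},\qquad w_l=t_lz^{(l)},\qquad s_l=Q_l(z,w),
\end{equation}
so it is determined by $(\sigma,t)$. The remaining conditions $E_0=0$, $E_l=0$ and $\|z\|=1$ read
\begin{align}
&\sum_j\frac{\kappa_j}{\sigma^2+j^2}=0,\label{s1}\\
&\sum_j\frac{(-1)^j}{\sigma^2+(t_l-j)^2}=0\qquad(2\le l\le m),\label{s2}\\
&\frac1{16}\sum_j\frac1{\sigma^2+(t_1-j)^2}+\sum_{l\ne1}\sum_j\frac{\beta_l^2}{\sigma^2+(t_l-j)^2}=1.\label{s3}
\end{align}
Conversely, let $(\sigma,t)$ solve these equations, and define $z,w,s$ by \eqref{zs}. Then $\|z\|=1$ and $\Omega(t)z+b=\sigma z$. Hence $\langle b,z\rangle=\sigma$, and we have a common zero.

We solve in the order $\sigma$, then $t_2,\dots,t_m$, then $t_1$. Each step asks for the zeros of a nonzero rational function of one variable. So the solutions are finite in number, and they give isolated common zeros.

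Equation \eqref{s1} has at least $d-1$ solutions in $(1/8,1/4)$ by construction.

In \eqref{s2}, take $t_l=j\in\{1,\dots,d\}$. The $j$-th term exceeds $16$ in absolute value, while the others add up to less than $\pi^2/3$. So the sign alternates with $j$, and there are at least $d-1$ solutions for each $l$.

In \eqref{s3}, the double sum does not involve $t_1$ and is at most $1/4$. The left side exceeds $1$ at $t_1=1,\dots,d$. At half-integers it is at most $\pi^2/16+1/4<1$. So there are at least $2d$ solutions.

Multiplying these counts gives $2d(d-1)^m$, which proves (b).
\end{proof}

\begin{theorem}\label{many}
Let $k\ge3$, $d\ge2$ and $n\ge 2d(k^2-3k+3)+2(k-2)$. Then
\[
2d(d-1)^{k-2}-1\ \le\ N_k(n)\ \le\ \sum_{j=0}^{k-1}2^j\binom nj\binom{k-1}j .
\]
The lower bound is achieved by quadrics that have a common point, and the upper bound holds for all $k,n\ge1$. In particular, $N_k(n)=\Theta(n^{k-1})$ for each fixed $k\ge3$.
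\end{theorem}

\begin{proof}
For the lower bound, take $2d(d-1)^{k-2}$ isolated points from Lemma \ref{points}. Move the origin to a vertex of their convex hull, and let $\ell$ be a linear function that is positive at all the other points. Around those points choose disjoint closed balls on which $\ell>0$ and which contain no further common zero. Put
\[
f=(g_1,\dots,g_{k-1},\,g_k+\varepsilon\ell)^T,\qquad\varepsilon>0 .
\]
Then $f(0)=0$, while by Lemma \ref{points}(a), $f$ has no zero in any of the balls. For small $\varepsilon$, the value of $\varphi$ at each center is less than its minimum on the boundary. So all the balls are traps.

Now add a small term $Mx$ as in Lemma \ref{generic}. The origin remains a common zero and the balls remain traps. Each contains a spurious minimizer with nonsingular Hessian, which is therefore strict.

For the upper bound, suppose that $\varphi$ has $N$ strict spurious minimizers, and surround them by disjoint traps. By Lemma \ref{generic}, after a small perturbation there are $N$ stationary points with nonzero residual and nonsingular Hessian. They are isolated complex zeros of $J^Tf$. After a rotation of $f$, we have $f_1\ne0$ at all of them. With $\lambda_i=f_i/f_1$, they give $N$ isolated complex solutions of
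\[
\nabla f_1(x)+\sum_{i=2}^k\lambda_i\nabla f_i(x)=0,\qquad f_i(x)-\lambda_if_1(x)=0\quad(2\le i\le k).
\]
By Theorem \ref{bezout}, $N$ is at most the coefficient of $s^nt^{k-1}$ in $(s+t)^n(2s+t)^{k-1}$, which is the stated sum. This is the usual algebraic degree count; compare Nie and Ranestad \cite[2009]{NR}.

The last assertion follows by taking $d$ as large as $n$ permits.
\end{proof}

\section{Conclusion and Discussion}

The least squares formulation of the quadrics intersection problem has, at worst, $0$ strict spurious minimizers for one quadric, $2$ for two quadrics, and $\Theta(n^{k-1})$ for $k\ge3$ quadrics.

For two quadrics this gives a stopping rule for a multistart method. Once three local minimizers with distinct residuals have been found, the best of them is global. If all three residuals are nonzero, the quadrics are disjoint. The rule need not ever apply, and it says nothing about saddle points or about iterates that escape to infinity.

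For $k\ge3$ we have determined the order of $N_k(n)$ but not its leading constant. For example, Theorem \ref{many} places $N_3(n)$ between $n^2/18-O(n)$ and $2n^2+2n+1$.

\begin{thebibliography}{99}

\bibitem{AZY} Ai, W., Zhang, M. and Yuan, J., 2024. arXiv preprint on the local non-global minimizers of the generalized trust-region subproblem (cited from memory).

\bibitem{DIK} Degtyarev, A., Itenberg, I. and Kharlamov, V., 2012. \textit{On the number of components of a complete intersection of real quadrics.} In: Perspectives in Analysis, Geometry, and Topology, Progress in Mathematics 296, Birkh\"auser.

\bibitem{GP} Grigoriev, D. and Pasechnik, D.V., 2005. \textit{Polynomial-time computing over quadratic maps I: sampling in real algebraic sets.} Computational Complexity, 14, pp. 20--52.

\bibitem{GuP} Guillemin, V. and Pollack, A., 1974. \textit{Differential Topology.} Prentice-Hall.

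\bibitem{Mar} Mart\'inez, J.M., 1994. \textit{Local minimizers of quadratic functions on Euclidean balls and spheres.} SIAM Journal on Optimization, 4, pp. 159--176.

\bibitem{MS} Morgan, A. and Sommese, A., 1987. \textit{A homotopy for solving general polynomial systems that respects $m$-homogeneous structures.} Applied Mathematics and Computation, 24, pp. 101--113.

\bibitem{NSX} Nguyen, H.Q., Sheu, R.L. and Xia, Y., 2020. \textit{Deciding whether two quadratic surfaces actually intersect.} arXiv preprint, December 2020.

\bibitem{NSX2} Nguyen, H.Q., Sheu, R.L. and Xia, Y., 2020. \textit{Solving a new type of quadratic optimization problem having a joint numerical range constraint.} arXiv:2012.10327.

\bibitem{NR} Nie, J. and Ranestad, K., 2009. \textit{Algebraic degree of polynomial optimization.} SIAM Journal on Optimization, 20, pp. 485--502.

\bibitem{PT} P\'olik, I. and Terlaky, T., 2007. \textit{A survey of the S-lemma.} SIAM Review, 49, pp. 371--418.

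\bibitem{TS} Taati, A. and Salahi, M., 2020. \textit{On local non-global minimizers of quadratic optimization problem with a single quadratic constraint.} Numerical Functional Analysis and Optimization, 41.

\bibitem{WSX} Wang, J., Song, M. and Xia, Y., 2021. \textit{On local minimizers of generalized trust-region subproblem.} arXiv preprint.

\bibitem{WSN} Wang, M.C., Sheu, R.L. and Nguyen, H.Q., 2026. \textit{Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities.} arXiv:2608.30571.

\bibitem{XSFX} Xia, Y., Sheu, R.L., Fang, S.C. and Xing, W., 2017. \textit{Double well potential function and its optimization in the $n$-dimensional real space: Part II.} Journal of Industrial and Management Optimization, 13, pp. 1307--1328.

\end{thebibliography}

\end{document}
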